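# Associative Networks with Diluted Patterns: Relaxation Time and Glassy Traps at Medium Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation time $t_{\rm rel}$ of sequential Glauber dynamics in a network of $N$ spins that stores of order $N^\delta$ patterns, each with a fraction of order $N^{-\gamma}$ of non-zero entries. Here $0<\gamma,\delta<1$, and the temperature is fixed, positive and below criticality. The curve $\delta_g(\gamma)=\max\{\min(\frac{1+2\gamma}{5},\frac13),\,2\gamma-1\}$ divides the plane of exponents in two. Below it, $\log t_{\rm rel}$ has exact order $N^{1-\gamma-2(\delta-\gamma)_+}$, which is the cost of reversing one pattern. Above it, the order is $N^{(1+\delta)/2-(\gamma-\delta)_+}$, and the network has traps created by a spin glass in the space of overlaps. The upper bound holds everywhere above the curve. The lower bound and the traps are proved off the line $3\delta=1+2\gamma$, and on the line $\delta=\gamma$ they require that symmetric retrieval be globally stable. In particular, collective barriers dominate in part of the region where the macroscopic equations describe independent ferromagnets.

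## 1. Introduction

A Hopfield network whose patterns contain blank entries can recall several of them at once [2]. The statics of this model at sub-linear load was analysed in [3], where spin glass behaviour was reported at saturation. Bartolucci and Annibale [1] began the study of the dynamics at medium load. They derived flow equations for the overlaps and identified three regimes: independent ferromagnets for $\delta<\gamma$, cross-talk for $\delta=\gamma$, and strong interference for $\delta>\gamma$. Later work has treated learning [4] and three-state neurons [5].

The flow equations describe how a steady state is approached. They do not say how long a recalled state can last, or how long the network needs to reach equilibrium. For finitely many patterns these questions belong to the theory of metastability [6]. At medium load the number of order parameters diverges, and we know of no corresponding result.

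In this work we find the order of $\log t_{\rm rel}$, with matching upper and lower bounds, for all exponents outside finitely many line segments. Two barriers compete. The first is the cost of reversing a single pattern, and we show that the free energy behind the flow equations has no barrier of larger order. The second is absent from those equations. The random intersections of the patterns couple the overlaps through a mixed $p$-spin glass, which has wells of depth proportional to the number of patterns times the coupling strength. For small $\gamma$ these wells take over already near $\delta=1/5$.

Several tools come from earlier work. The passage from spins to overlaps uses the decomposition in [7], and the link between barriers and spectral gaps goes back to [8]. Sample fluctuations were shown to lift a degeneracy of a two-pattern Hopfield model in [9]. Our Gaussian comparison follows the method of [10, 11].

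Sellke [12] observed that states with uniformly positive local fields make the Sherrington–Kirkpatrick model mix slowly. Such states were constructed for two-spin interactions in [13, 14]; see [15] for annealed counts in mean field Ising models. We need them for general even mixtures, and we give a direct proof. On the sphere, the corresponding second moment estimate is due to Belius and Schmidt [16], and we include a short proof of the case we use.

Sec. 2 gives the model and the results. Sec. 3 reduces the dynamics to a random landscape, and Sec. 4 analyses the average of that landscape. Sec. 5 constructs wells in Gaussian spin glasses, and Sec. 6 transfers them to the network. Sec. 7 discusses the phase diagram and the cases left open.

## 2. The model

Fix $\alpha,c>0$ and $\gamma,\delta\in(0,1)$, and set
$$p=cN^{-\gamma},\qquad P=\lfloor\alpha N^\delta\rfloor,\qquad n=pN,\qquad \lambda=pP .$$
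The entries $\xi_i^\mu$, with $i\le N$ and $\mu\le P$, are independent. They equal $\pm1$ with probability $p/2$ each, and $0$ otherwise. Thus $n$ is the mean size of a pattern, and $\lambda$ is the mean number of patterns per spin. We write $\xi_i=(\xi_i^\mu)_{\mu\le P}$. The overlaps and the Gibbs measure are
$$m(\sigma)=\frac1n\sum_i\xi_i\sigma_i,\qquad \pi(\sigma)\propto e^{\beta n|m(\sigma)|^2/2},\qquad\sigma\in\{\pm1\}^N .$$
Our $\beta$ is the rescaled inverse temperature $\hat\beta$ of [1]. Criticality is at $\beta=1$, and throughout we fix $1<\beta<\infty$.

Each spin is resampled at rate one from its conditional law, which is the dynamics of [1]. The relaxation time is
$$t_{\rm rel}=\sup_g\frac{{\rm Var}_\pi\, g}{\mathcal E(g)},\qquad \mathcal E(g)=\sum_i\mathbb E_\pi{\rm Var}\big(g\mid(\sigma_j)_{j\ne i}\big).$$

Constants $C,\epsilon,\eta>0$ may depend on the fixed parameters and may change from line to line. The symbol $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) means with probability tending to one over the disorder.

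### 2.1. Main results

The two barrier scales are
$$B=\begin{cases}n,&\delta\le\gamma,\\ n/\lambda^2,&\delta>\gamma,\end{cases}\qquad\qquad W=\begin{cases}\lambda\sqrt{NP},&\delta<\gamma,\\ \sqrt{NP},&\delta\ge\gamma .\end{cases}$$
The ratio $W/B$ diverges exactly when $\delta>\min(\frac{1+2\gamma}5,\frac13)$. The ratio $W/P$ diverges exactly when $\delta>2\gamma-1$, that is, above the percolation line of [3]. Accordingly we put
$$\delta_g(\gamma)=\max\Big\{\min\Big(\frac{1+2\gamma}5,\frac13\Big),\ 2\gamma-1\Big\}.$$

On the line $\delta=\gamma$ we need one more definition. Let $f=\log\cosh$, and let $Z$ be the difference of two independent Poisson variables of mean $\alpha c/2$.

**Condition (S).** There is $a>0$ such that $U(x)=\mathbb Ef(x+aZ)-x^2/2\beta$ attains its maximum only at $x=\pm a$, and $U''(a)<0$.

The equation $U'(a)=0$ is the self-consistency equation of [1] for a symmetric mixture of amplitude $a/\beta$, and $U''(a)<0$ is its linear stability condition. Condition (S) is the global version of that stability. It holds if $\beta$ is close to $1$ at fixed $\alpha c$, or if $\alpha c$ is small at fixed $\beta$ (Sec. 6.1).

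**Theorem 1.** *The following hold w.h.p.*

*(a) If $\delta<\delta_g(\gamma)$, then $\log t_{\rm rel}\asymp B\asymp N^{1-\gamma-2(\delta-\gamma)_+}$.*

*(b) If $\delta>\delta_g(\gamma)$, then $\log t_{\rm rel}\le CW$.*

*(c) Let $\delta>\delta_g(\gamma)$ and $3\delta\ne1+2\gamma$. If $\delta=\gamma$, assume (S). Then $\log t_{\rm rel}\asymp W\asymp N^{(1+\delta)/2-(\gamma-\delta)_+}$.*

**Theorem 2.** *Under the assumptions of Theorem 1(c), for every $\vartheta>0$ there is $\eta>0$ with the following property. W.h.p. there is a configuration $\sigma^0$, with $m(\sigma^0)\neq0$, such that the dynamics started at $\sigma^0$ satisfies*
$$|m(\sigma_t)-m(\sigma^0)|\le\vartheta\,|m(\sigma^0)|\quad\text{for all }t\le e^{\eta W}$$
*with probability at least $1-e^{-\eta W}$.*

By (1) below, $\min\pi\ge e^{-CN}$. Hence Theorem 1 also holds for the worst-case mixing time in total variation.

## 3. Macroscopic dynamics

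### 3.1. From spins to overlaps

Let $n_\mu=\sum_i|\xi_i^\mu|$ and $k_i=|\xi_i|^2$. W.h.p.,
$$n_\mu=n(1+O(N^{-\epsilon})),\qquad k_i\le n,\qquad p|m(\sigma)|^2\le4\qquad\text{for all }\mu,i,\sigma. \tag{1}$$
The first two are Chernoff bounds. For the third, note that $n\max_\sigma|m(\sigma)|=\sup_{|e|=1}\sum_i|\xi_i\cdot e|$. Each of these sums has mean at most $N\sqrt p$. By symmetrisation and contraction, the largest deviation from the mean has expectation at most $4\mathbb E|\sum_i\xi_i|\le4\sqrt{NPp}=o(N\sqrt p)$.

Define
$$v(u)=p|u|^2,\qquad K=\{u\in\mathbb R^P:\ |u|_\infty\le3\beta,\ v(u)\le9\beta^2\},$$
$$F(u)=\sum_if(\xi_i\cdot u)-\frac n{2\beta}|u|^2 .$$
For $\delta<\gamma$ and large $N$, the set $K$ is a cube. Let $\nu$ be the probability measure on $K$ with density proportional to $e^F$. Let $C_\nu$ be the best constant in the Poincaré inequality ${\rm Var}_\nu\,\varphi\le C_\nu\,\nu(|\nabla\varphi|^2)$.

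**Lemma 1.** *On the event (1), $t_{\rm rel}\le4(1+NPC_\nu)$ and $C_\nu\le C(1+Nt_{\rm rel})$.*

*Proof.* Give $(\sigma,u)\in\{\pm1\}^N\times K$ the density proportional to $\exp(\sum_i\sigma_i\xi_i\cdot u-n|u|^2/2\beta)$. The law of $u$ is $\nu$, and given $u$ the spins are independent. Given $\sigma$, the vector $u$ is Gaussian with mean $\beta m(\sigma)$ and covariance $(\beta/n)I$, conditioned on $K$. By (1), the conditioning event has probability at least $1/2$. So the spin marginal $\pi'$ is, up to normalisation, $\pi$ times a function with values in $[1/2,1]$. The two relaxation times differ by a factor of at most 4, and we may work with $\pi'$.

For a function $g(\sigma)$, conditional independence gives $\mathbb E\,{\rm Var}(g\mid u)\le\mathcal E(g)$. Moreover
$$|\nabla\mathbb E(g\mid u)|^2=\sum_\mu{\rm Cov}\Big(g,\sum_i\xi_i^\mu\sigma_i\Bigm|u\Big)^2\le NP\,{\rm Var}(g\mid u).$$
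The law of total variance gives the first inequality.

For a function $\varphi(u)$, put $g=\mathbb E(\varphi\mid\sigma)$. Since $K$ is convex, the Brascamp–Lieb inequality gives $\mathbb E\,{\rm Var}(\varphi\mid\sigma)\le(\beta/n)\nu(|\nabla\varphi|^2)$. If $\sigma$ and $\sigma'$ differ only at $i$, the $\chi^2$-divergence between the two conditional laws of $u$ is at most $Ce^{4\beta k_i/n}\le C$. Hence $(g(\sigma)-g(\sigma'))^2\le C\,{\rm Var}(\varphi\mid\sigma)$, and $\mathcal E(g)\le CN\,\mathbb E\,{\rm Var}(\varphi\mid\sigma)$. The law of total variance gives the second inequality. ∎

### 3.2. Barriers

We measure distances with
$$\|u\|^2=|u|^2/P\quad(\delta<\gamma),\qquad\qquad\|u\|^2=p|u|^2\quad(\delta\ge\gamma).$$
In this norm $K$ has bounded diameter and $F$ is $N^3$-Lipschitz. By convexity, a ball of radius $N^{-5}$ centred in $K$ contains a fraction at least $N^{-CP}$ of the volume of $K$.

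The *depth* $D(F)$ is the infimum of all $D$ such that any $u,u'\in K$ are joined by a path in $K$ along which $F\ge\min(F(u),F(u'))-D$. Note that $|D(F)-D(F')|\le2\sup_K|F-F'|$.

**Lemma 2.** *(a) $\log C_\nu\le D(F)+CP\log N$.*

*(b) Let $O$ be an open set with $O\cap(-O)=\emptyset$, and let $u_0\in O\cap K$. If $F\le F(u_0)-D$ on $K\cap\partial O$, with $D\ge2$, then $\log C_\nu\ge D-CP\log N$.*

*Proof.* (a) Take a maximal $N^{-5}$-separated subset of $K$. It has at most $N^{CP}$ points. To each point $x$ attach the convex cell $K_x=\{u\in K:\|u-x\|\le4N^{-5}\}$. On a cell $F$ varies by at most 1, so the restriction of $\nu$ has a bounded Poincaré constant by the Payne–Weinberger inequality.

Following a path, any two cells $K_x,K_y$ can be linked by a chain of distinct cells whose consecutive centres are within $3N^{-5}$. The path can be chosen so that each intersection of consecutive cells has mass at least $N^{-CP}e^{-D(F)}\min(\nu(K_x),\nu(K_y))$. Apply the local inequalities along the chain. The cell averages of a function $\varphi$ then satisfy
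$$\nu(K_x)\nu(K_y)(\varphi_x-\varphi_y)^2\le N^{CP}e^{D(F)}\nu(|\nabla\varphi|^2).$$
Sum over $x,y$ and add the variances within cells.

(b) Take $\varphi=\min\{1,N^5\,{\rm dist}(u,K\setminus O)\}$. As $F$ is even, $\nu(\varphi>0)\le1/2$, so ${\rm Var}_\nu\,\varphi\ge\nu(\varphi^2)/2$. We have $\varphi=1$ within $N^{-5}$ of $u_0$, while $\nabla\varphi$ is supported where $F\le F(u_0)-D+1$. The volume bound gives the claim. ∎

### 3.3. Sample fluctuations

Put
$$Y_i(u)=f(\xi_i\cdot u),\quad V=N\qquad(\delta\ge\gamma),$$
$$Y_i(u)=f(\xi_i\cdot u)-\sum_\mu f(\xi_i^\mu u_\mu),\quad V=N\lambda^2\qquad(\delta<\gamma).$$
In both cases $W=\sqrt{VP}$. We split
$$F=F_0+R,\qquad R=\sum_i(Y_i-\mathbb EY_i).$$
Let $\bar F=\mathbb EF$. Then $F_0=\bar F$ for $\delta\ge\gamma$, and $F_0=\bar F+\sum_\mu(n_\mu-n)f(u_\mu)$ for $\delta<\gamma$. In both cases $F_0$ is even in each coordinate. With $u=\beta m$, the flow equations of [1] read $\dot u=(\beta/n)\nabla\bar F(u)$.

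**Lemma 3.** *W.h.p., for all $u,u'\in K$,*
$$|R(u)-R(u')|\le CW\|u-u'\|^{1/2}+CP\log^4N .$$
*In particular $\sup_K|R|\le C(W+P\log^4N)$.*

*Proof.* We first check that, on $K$,
$$\mathbb Ee^{|Y_i(u)|}\le C,\qquad N\,\mathbb E(Y_i(u)-Y_i(u'))^2\le CV\|u-u'\|^2. \tag{2}$$
For $\delta\ge\gamma$, use $|f'|\le1$ and $\mathbb Ee^{\xi_i\cdot u}\le\exp(p\sum_\mu(\cosh u_\mu-1))$. For $\delta<\gamma$, use $|Y_i|\le6\beta k_i$ and
$$(Y_i(u)-Y_i(u'))^2\le4k_i\mathbf 1_{k_i\ge2}\sum_\mu|\xi_i^\mu|(u_\mu-u'_\mu)^2,$$
together with exchangeability and $\mathbb Ek_i^2\mathbf 1_{k_i\ge2}\le C\lambda^2$.

Let $\tilde Y_i$ be $Y_i$ clipped to $[-\log^2N,\log^2N]$, and let $\tilde R$ be the corresponding centred sum. By (2), $\mathbb Ee^{|Y_i-\tilde Y_i|}\le1+1/N$. A union bound shows that on any deterministic set of $N^{CP}$ points of $K$, w.h.p.,
$$|R-\tilde R|\le C'P\log N. \tag{3}$$

Take nested maximal $2^{-j}$-separated subsets of $K$, for $0\le j\le5\log_2N$. The $j$-th has at most $e^{CP(j+1)}$ points. By Bernstein's inequality, w.h.p. every increment of $\tilde R$ between points of the $j$-th set at distance at most $4\cdot2^{-j}$ is bounded by
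$$C\big(W2^{-j}\sqrt{j+1}+P(j+1)\log^2N\big).$$
Sum these bounds over the scales below $\|u-u'\|$. Then use (3) and the Lipschitz bound at the finest scale. The last assertion follows from $R(0)=0$. ∎

## 4. The averaged landscape

### 4.1. The noise distribution

Let $X_u=\xi_1\cdot u$ and $S(u)=p\sum_\mu u_\mu^4$. Then $\bar F(u)=N[\mathbb Ef(X_u)-v(u)/2\beta]$.

Since $|f'|\le1$, shrinking a coordinate with $|u_\mu|>\beta$ increases $\bar F$. So does shrinking the whole vector when $v(u)>\beta^2$. Thus every local maximum of $\bar F$ on $K$, or on $K\cap\{u_1=0\}$, satisfies
$$|u|_\infty\le\beta,\qquad v(u)\le\beta^2 .\tag{4}$$

We use the classical representation
$$f(x)=\int_0^\infty(1-\cos\omega x)\,dw,\qquad dw=\frac{d\omega}{\omega\sinh(\pi\omega/2)} .$$
The characteristic function of $X_u$ is
$$\phi_u(\omega)=\exp\Big(-\frac{v(u)\omega^2}2+p\sum_\mu\chi(\omega u_\mu)\Big),\qquad\chi(y)=\frac{y^2}2+\frac1p\log(1-p+p\cos y).$$
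Here $\chi'(y)=y-\sin y+O(p\min(|y|^3,1))$. For small $p$ it follows that $\chi(y)\asymp y\chi'(y)\asymp\min(y^2,y^4)$.

This has two consequences. First, $0\le\phi_u-e^{-v\omega^2/2}\le C\omega^4S(u)$. For a standard Gaussian $G$ and each $j\ge0$ we get
$$|\mathbb Ef^{(j)}(x+X_u)-\mathbb Ef^{(j)}(x+\sqrt vG)|\le C_jS(u). \tag{5}$$
Second, for $u\in K$,
$$v\,\mathbb Ef''(X_u)-\mathbb EX_uf'(X_u)=\int\phi_u\;p\sum_\mu\omega u_\mu\,\chi'(\omega u_\mu)\,dw\asymp S(u).$$
If $u\ne0$ and $u\cdot\nabla\bar F(u)=0$, then $\mathbb EX_uf'(X_u)=v/\beta$. Therefore
$$\mathbb Ef''(X_u)-\frac1\beta\asymp\frac{S(u)}{v(u)}\ge\frac{v(u)}\lambda. \tag{6}$$

Finally, $\Phi(v)=\mathbb Ef(\sqrt vG)-v/2\beta$ has $\Phi''<0$, by the representation of $f$. Its maximiser $v_*\in(0,\beta^2]$ is the unique solution of $\mathbb Ef''(\sqrt{v_*}G)=1/\beta$.

**Proposition 4.** *On the event (1), $D(F_0)\le CB$.*

Any $u$ can be joined to a local maximum of at least the same height, inside its component of $\{F_0>F_0(u)-1\}$. It therefore suffices to connect local maxima. We do so in the next two subsections.

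### 4.2. Bounded cross-talk: $\delta\le\gamma$

Write
$$F_0(u)=N\int(1-e^{-\psi_u})\,dw+\sum_\mu a_\mu(u_\mu),$$
where $\psi_u=-\log\phi_u\ge0$ is a sum of one-coordinate terms. We go from a local maximum $u$ to a fixed global maximum $u^*$ by replacing one coordinate at a time. The path stays in $K$, either because $K$ is a cube or, for $\delta=\gamma$, by (4).

Let $z$ be the current vector. Replacing $z_\mu$ by $u^*_\mu$ changes $\psi$ by a function $\Delta_\mu$ with $|\Delta_\mu|\le Cp\min(1,\omega^2)$. So $F_0$ changes by at least $\ell_\mu-CNp^2$, where
$$\ell_\mu=N\int e^{-\psi_z}\Delta_\mu\,dw+a_\mu(u_\mu^*)-a_\mu(z_\mu).$$
By concavity of $1-e^{-\psi}$, the sum of the $\ell_\mu$ over the coordinates not yet replaced is at least $F_0(u^*)-F_0(z)\ge0$. We can therefore always choose a next coordinate with $\ell_\mu\ge0$.

The accumulated loss is at most $CPNp^2\le Cn$. While a coordinate is moving we lose at most a further $Cn$, since $|\partial_\mu F_0|\le Cn$. This proves Proposition 4 for $\delta\le\gamma$.

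### 4.3. Strong interference: $\delta>\gamma$

**Lemma 5.** *For $\delta>\gamma$ and large $N$, the local maxima of $\bar F$ on $K$ are exactly the $2^P$ points of $\{\pm a_N\}^P$, where $\lambda a_N^2\to v_*$.*

So at a fixed positive temperature, sufficiently strong interference stabilises the symmetric mixtures. The low-temperature instability computed in [1] takes the limit $T\to0$ before $N\to\infty$.

*Proof.* Let $u$ be a local maximum. By (4) it is interior, and some coordinate has $u_\mu^2\le\beta^2/\lambda\to0$. Removing one term from $X_u$ alters it with probability at most $p$. Hence $\partial_\mu^2\bar F\le0$ gives $\mathbb Ef''(X_u)\le1/\beta+o(1)$. As $f''(x)\ge1-x^2$, we get $v(u)\ge1/C$. Now (6) yields $S(u)\to0$ and $\mathbb Ef''(X_u)\to1/\beta$. By (5), $v(u)\to v_*$.

By stationarity and (5), every coordinate $x=u_\mu$ satisfies
$$o(1)=\frac x\beta-\mathbb Ef'(x+\sqrt{v_*}G)=\int\omega(\omega x-\sin\omega x)e^{-v_*\omega^2/2}\,dw .$$
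The integral vanishes only at $x=0$, so $|u|_\infty\to0$.

Next fix all coordinates but two, and regard $\bar F$ as a function of $(u_\mu^2,u_{\mu'}^2)$. It is smooth in these variables, because the $j$-th derivative of $y\mapsto\cos(\omega\sqrt y)$ is bounded by $\omega^{2j}$. While both variables are $o(1)$, its Hessian is
$$\frac n{12}\big(\mathbb Ef^{(4)}(\sqrt{v_*}G)\,I+o(1)\big).$$
The mixed derivative is $O(np)$ and is included in the error. The matrix is negative definite, since $\mathbb Ef^{(4)}(\sqrt{v_*}G)=-\int\omega^4e^{-v_*\omega^2/2}dw$. The function is also symmetric in its two variables, so a local maximum has $u_\mu^2=u_{\mu'}^2$.

All coordinates thus have the same modulus $\sqrt{v/\lambda}$. On such vectors
$$\frac{\bar F}N=\int\Big[1-\big(1-p+p\cos(\omega\sqrt{v/\lambda})\big)^P\Big]dw-\frac v{2\beta}.$$
The second derivative in $v$ converges to $\Phi''<0$, uniformly on bounded intervals. So the modulus is unique. ∎

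Consider $\bar F/n$ as a function of one coordinate, with the others held at $\pm a_N$. It is even, it is stationary at $a_N$, and its fourth derivative is bounded. It therefore varies by at most $Ca_N^4$ on $[-a_N,a_N]$. Reversing signs one at a time connects all the maxima with a loss of at most $Cn/\lambda^2$. This completes the proof of Proposition 4.

### 4.4. Proof of Theorem 1(a) and (b)

*Upper bounds.* Lemmas 1–3 and Proposition 4 give
$$\log t_{\rm rel}\le C(B+W+P\log^4N).$$
This proves (b). It also proves the upper bound in (a) when $\delta\ge2\gamma-1$, because then $P\le CW\le BN^{-\epsilon}$.

For $\delta<2\gamma-1$, consider the bipartite graph joining $i$ to $\mu$ when $\xi_i^\mu\ne0$. A component with at least $k$ patterns contains a tree on $k$ patterns and $j\le k-1$ spins. The expected number of these trees is at most
$$C_k\sum_{j<k}P^kN^jp^{k+j-1}\le C_k'P(\lambda n)^{k-1}.$$
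Since $\lambda n\le N^{-\epsilon}$, this tends to zero for a large fixed $k$. So w.h.p. $\pi$ is a product of measures whose log-densities oscillate by at most $Cn$. Comparing each factor with the uniform measure and tensorising gives $t_{\rm rel}\le e^{Cn}$.

*Lower bound for $\delta<\gamma$.* W.h.p. all but $o(n)$ spins of pattern 1 belong to no other pattern. Hence $\partial_1F=n(\tanh u_1-u_1/\beta+o(1))$, uniformly on the cube $K$. The marginal density of $u_1$ is then proportional to $\exp\big(n[f(x)-x^2/2\beta+o(1)]\big)$. As $\beta>1$, this has two peaks with a barrier of order $n$ between them. An odd test function of $u_1$ gives $\log C_\nu\ge n/C$, and Lemma 1 applies.

*Lower bound for $\delta\ge\gamma$.* Let $u$ maximise $\bar F$ on $K\cap\{u_1=0\}$. Take the trial vector $x\lambda^{-1/2}(0,1,\dots,1)$ with $x$ a small constant. The inequality $f(y)\ge y^2/2-y^4/12$ shows that $\bar F(u)\ge N/C$, and so $v(u)\ge1/C$. By (4), (6) and Taylor's formula,
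$$\bar F(u+xe_1)-\bar F(u)=n\Big[\mathbb Ef(X_u+x)-\mathbb Ef(X_u)-\frac{x^2}{2\beta}\Big]\ge n\Big[\frac{x^2}{C\lambda}-Cx^4\Big].$$
Optimising over $x$ gives $\max_K\bar F-\bar F(u)\ge B/C$. For $\delta<\delta_g$, both $\sup_K|R|$ and $P\log N$ are $o(B)$. Lemma 2(b) with $O=\{u_1>0\}$ and Lemma 1 finish the proof. ∎

## 5. Wells in mixed spin glasses

Let $\zeta(q)=\sum\zeta_kq^k$, summed over even $k\ge2$. We assume that $\zeta_k\ge0$, that $\zeta_2>0$, and that $\zeta_k$ decays faster than any power of $k$. Let $H$ be the smooth, even, centred Gaussian field on $\{|x|^2\le P\}\subset\mathbb R^P$ with
$$\mathbb EH(x)H(x')=P\zeta(x\cdot x'/P).$$

**Proposition 6.** *Let $\mathcal X$ be the cube $\{\pm1\}^P$ or the sphere $\{|x|^2=P\}$. For the sphere, assume that infinitely many $\zeta_k$ are non-zero. For every sufficiently small $\vartheta>0$ there is $\eta>0$ such that w.h.p. some $x\in\mathcal X$ satisfies*
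$$H(x')\le H(x)-\eta P\quad\text{for all }x'\in\mathcal X\text{ with }\vartheta\le|x'-x|/\sqrt P\le7\vartheta. \tag{7}$$

It is enough to prove that such a point exists with probability $e^{-o(P)}$. Indeed, by Gaussian concentration, the quantity $\max_x\min_{x'}(H(x)-H(x'))$ deviates from its mean by $tP$ with probability at most $2e^{-t^2P/C}$. The proposition then follows with $\eta/2$ in place of $\eta$. This step is due to Frieze [17].

We normalise $\zeta'(1)=1$ and put $b=\zeta''(1)$. For two points with overlap $q=x\cdot x'/P\in[0,1)$ we write $r=\zeta'(q)$ and $s=\zeta''(q)$. Then $r\le q$ and $\zeta(q)\le qr/2$, and also $\zeta(1)\le1/2$. Negative overlaps need no separate treatment, because $H$ is even.

### 5.1. Ising spins

Let $h_\mu=x_\mu\partial_\mu H(x)$ be the local fields, and let $\bar h$ be their average. Primes refer to a second point $x'$, and $\tau_\mu=x_\mu x'_\mu$. Differentiating the covariance gives
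$$\mathbb Eh_\mu h'_{\mu'}=r\tau_\mu\mathbf 1_{\mu=\mu'}+\frac sP\tau_\mu\tau_{\mu'},\qquad\mathbb Eh_\mu H(x')=r\tau_\mu. \tag{8}$$
This includes the case $x'=x$, with $r=1$ and $s=b$.

Set $g_0=\sqrt{2/\pi}$ and $g=g_0+\kappa$, with $\kappa>0$ small. Let $\mathcal A_x$ be the event
$$\min_\mu h_\mu\ge\kappa,\qquad|\bar h-g|\le2P^{-1/4},\qquad|H(x)/P-g\zeta(1)|\le2P^{-1/4}.$$

*First moment.* By (8), $h^\perp=h-\bar h\mathbf 1$ is standard Gaussian on $\mathbf 1^\perp$ and is independent of $(\bar h,H(x))$. Tilt the law by $\exp((g+P^{-1/4})H(x))$. This shows that the last two conditions, together with $\bar h\ge g+\frac12P^{-1/4}$, have probability at least $\exp(-Pg^2\zeta(1)/2-o(P))$.

With probability at least $2^{-P-1}$, a standard Gaussian vector has positive coordinates whose average is within $\frac12P^{-1/4}$ of $g_0$. Its average is independent of its centred part. Hence
$$\mathbb P\big(\min_\mu h^\perp_\mu\ge-g_0-\tfrac12P^{-1/4}\big)\ge2^{-P}e^{Pg_0^2/2-o(P)}.$$
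Together these give, for small $\kappa$,
$$2^P\,\mathbb P(\mathcal A_x)\ge e^{P\Sigma-o(P)},\qquad\Sigma=\tfrac12(g_0^2-g^2\zeta(1))\ge g_0^2/8. \tag{9}$$

*Second moment.* Fix $q_0<1$ such that fewer than $e^{Pg_0^2/9}$ points $x'$ have $|q|>q_0$. By (9), these pairs contribute at most the square of the first moment. Now let $0\le q\le q_0$.

Let $\Xi\in\mathbb R^{2P}$ consist of independent pairs of standard Gaussians with correlations $r\tau_\mu$, and let $C_0$ be its covariance. Put
$$\rho=\frac2\pi\arcsin r,\qquad t_\mu=\frac1{1+\rho\tau_\mu},\qquad\theta=g_0(t,t).$$
Inequalities between vectors are meant coordinatewise. We have $\mathbb P(\Xi\ge0)=\prod_\mu(1+\rho\tau_\mu)/4$. The function $y\mapsto\log\mathbb P(\Xi+y\ge0)$ is concave, and its gradient at zero is $\theta$.

Let $\mathcal V$ be the span of $(\mathbf 1,0),(0,\mathbf 1),(\tau,0),(0,\tau)$. It contains $\theta$ and is preserved by $C_0$. By (8), the component of $(h,h')$ orthogonal to $\mathcal V$ has the same law as the corresponding component $\Xi^\perp$ of $\Xi$. It is independent of the component in $\mathcal V$, and of $H(x)$ and $H(x')$. For $y\in\mathcal V$, independence and concavity give
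$$\mathbb P(\Xi^\perp+y\ge0)\,\mathbb P(\Xi^{\mathcal V}\ge C_0\theta)\le\mathbb P(\Xi+y-C_0\theta\ge0)\le\mathbb P(\Xi\ge0)\,e^{\theta\cdot(y-C_0\theta)} .$$
The second factor on the left is a four-dimensional Gaussian probability, and is at least $\exp(-\theta\cdot C_0\theta/2-o(P))$. So
$$\mathbb P(\Xi^\perp+y\ge0)\le\mathbb P(\Xi\ge0)\exp\big(\theta\cdot y-\tfrac12\theta\cdot C_0\theta+o(P)\big). \tag{10}$$

Denote the averages over $\mu$ of $t_\mu$, of $\tau_\mu t_\mu$ and of $\tau_\mu(t_\mu-A_0)$ by
$$A_0=1-\rho A_1,\qquad A_1=\frac{q-\rho}{1-\rho^2},\qquad A_2=A_1-qA_0=-\rho\,\frac{1-q^2}{1-\rho^2}.$$
Apply (10) with $y$ equal to the component of $(h-\kappa\mathbf 1,h'-\kappa\mathbf 1)$ in $\mathcal V$. The constraints on $\bar h,\bar h',H(x),H(x')$ give
$$\theta\cdot y=2P\big(g_0^2A_0-g^2\zeta(1)\big)+M+o(P),$$
where
$$M=g_0\sum_\mu(t_\mu-A_0)(h_\mu+h_\mu')+g\big(H(x)+H(x')\big).$$
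By (8),
$$\log\mathbb Ee^M=g_0^2\sum_\mu(t_\mu-A_0)^2(1+r\tau_\mu)+P\big[g_0^2sA_2^2+2g_0grA_2+g^2(\zeta(1)+\zeta(q))\big].$$

Combine this with (9), (10) and $A_2\le0$, and count the pairs with overlap $q$. Their contribution, divided by the square of the first moment, has exponential rate at most
$$-\sum_\pm\frac{1\pm q}2\log\frac{1\pm q}{1\pm\rho}+(g^2-g_0^2)\zeta(q)+g_0^2E, \tag{11}$$
where
$$\begin{aligned}E&=-(1-A_0)^2+r(qA_0^2-2A_0A_1+2A_2)+sA_2^2+\zeta(q)\\&=-(1-qr)\rho^2A_1^2+2r\rho A_1^2-qr+sA_2^2+\zeta(q).\end{aligned}$$

*We claim that $E\le0$.* The function $\zeta'$ maps the unit disc to itself, so $s\le(1-r^2)/(1-q^2)$ by the Schwarz–Pick lemma. Also $\sqrt{1-r^2}=\cos(\pi\rho/2)\le1-\rho^2$. Hence
$$E\le2r\rho A_1^2+\rho^2(1-q^2)-qr/2 .$$
For fixed $r$ the right-hand side is a convex quadratic in $q\in[r,1]$, because $\rho\le r$. It suffices to check the two endpoints.

At $q=1$ it equals $r[2\rho/(1+\rho)^2-1/2]\le0$.

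At $q=r$ we use $r=\sin(\pi\rho/2)\le\sin(2\arctan\rho)=2\rho/(1+\rho^2)$. This gives $0\le A_1\le r/2$ and $1-r\rho\ge(1-\rho^2)/(1+\rho^2)$. The right-hand side is therefore at most
$$\frac{r^2}2\Big[2\rho^2\cot^2\frac{\pi\rho}2-\frac{1-\rho^2}{1+\rho^2}\Big].$$
The product formulas for sine and cosine give $\rho\cot(\pi\rho/2)\le\frac2\pi(1-\rho^2)/(1-\rho^2/4)$. Moreover
$$(1-\rho^2/4)^2-\tfrac{15}{16}(1-\rho^4)=(\rho^2-\tfrac14)^2\ge0 .$$
Since $8/\pi^2<15/16$, the bracket is non-positive. This proves the claim.

By Pinsker's inequality, the sum in (11) is at least $(q-\rho)^2/2$. On $[0,q_0]$ this is at least $q^2/C$, because $\rho\le\frac2\pi\arcsin q$. As $\zeta(q)\le q^2/2$, the rate (11) is non-positive once $\kappa$ is small. So the second moment of $\sum_x\mathbf 1_{\mathcal A_x}$ is at most $e^{o(P)}$ times the square of the first.

*From positive fields to a well.* Condition on values of $(H(x),\nabla H(x))$ in $\mathcal A_x$. Let $x'$ differ from $x$ on a set $J$ of $\iota P$ coordinates, where $\vartheta^2/4\le\iota\le49\vartheta^2/4$. Then $q=1-2\iota$. By (8), the conditional mean of $H(x')-H(x)$ is
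$$gP(\zeta(q)-\zeta(1))-2r\sum_{\mu\in J}(h_\mu-g)+o(P)\le-2r\kappa\iota P+o(P),$$
where we used the convexity of $\zeta$. The conditional variance is at most that of the first-order Taylor remainder, which is at most $C\iota^2P$.

For small $\vartheta$, the event $H(x')-H(x)>-\kappa\iota P/2$ thus has conditional probability at most $e^{-\kappa^2P/C}$. There are at most $e^{\iota P\log(e/\iota)}$ sets $J$ of each size. So (7) holds with conditional probability tending to one.

Adding (7) to the event $\mathcal A_x$ changes the first moment by a factor $1-o(1)$ and does not increase the second. By the Cauchy–Schwarz inequality, a well exists with probability $e^{-o(P)}$.

### 5.2. Spherical spins

Here $b>1$. Put $y=2\sqrt b+\kappa$, with $\kappa>0$ small. At a point $x$ of the sphere, the following are independent:

- the tangential gradient, which is standard Gaussian;
- the radial derivative $y_x=x\cdot\nabla H(x)/P$, which has variance $(1+b)/P$;
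- the tangential block of the Euclidean Hessian, which is a GOE matrix with spectral edge $2\sqrt b$.

The spherical Hessian is this block minus $y_xI$. Let $\Omega$ be the integral of $\log|y-\cdot|$ against the limiting semicircle law.

Let $\mathcal G$ be the event that the derivatives of $H$ of order $j\le3$ have norm at most $C_1P^{1-j/2}$ throughout the ball. For large $C_1$ it holds w.h.p., by the standard norm bound for Gaussian tensors and the decay of $\zeta_k$. This remains true given $\nabla H(x)=y_xx$ with $y_x$ bounded. Indeed, that conditioning reduces the covariance and adds the smooth mean $Py_xq\zeta'(q)/(1+b)$.

On $\mathcal G$, let $\mathcal N$ count the critical points with $y_x=y+o(1)$ whose spherical Hessian is at most $-\kappa/2$ and has determinant of modulus $e^{P\Omega+o(P)}$. The error terms are chosen to decay slowly enough. Off $\mathcal G$, set $\mathcal N=0$. By Taylor's formula, each counted point satisfies $H(x')\le H(x)-\kappa|x'-x|^2/8$ whenever $|x'-x|/\sqrt P$ is below a small constant. So it satisfies (7), and two counted points are equal, opposite, or have $|q|\le q_0<1$.

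*First moment.* The Kac–Rice formula [18] gives
$$\frac1P\log\mathbb E\mathcal N\to\frac12+\Omega-\frac{y^2}{2(1+b)} .$$
At $\kappa=0$ this equals $\frac12\log b-\frac{b-1}{b+1}>0$. It stays positive for small $\kappa$.

*Second moment.* We use the Kac–Rice formula for pairs. The two gradients are jointly non-degenerate for $|q|\le q_0$, since $\zeta$ has terms of arbitrarily high degree. The determinants are fixed by the definition of $\mathcal N$. Relative to $(\mathbb E\mathcal N)^2$, and up to $e^{o(P)}$, the volume of pairs contributes $(1-q^2)^{P/2}$. The gradient components orthogonal to $x$ and $x'$ contribute $(1-r^2)^{-P/2}$.

To bound the density of the four remaining components, consider
$$\big(x+t(x'-qx)\big)\cdot\nabla H(x)+\big(x'+t(x-qx')\big)\cdot\nabla H(x').$$
At a counted pair it equals $2yP+o(P)$. Its variance is $2P$ times
$$1+b+q(r+sq)+2t(1-q^2)(r+sq)+t^2(1-q^2)\big(1-qr+s(1-q^2)\big).$$
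The minimum over $t$ is $1+b+\Delta$, where
$$\Delta=\frac{(r+sq)(q-r)}{1-qr+s(1-q^2)} .$$
The density is therefore at most $\exp(-Py^2/(1+b+\Delta)+o(P))$. Altogether, the relative exponential rate is at most
$$\frac{y^2}{4b}L-\frac12\log(1+z),\qquad L=\frac{4b\Delta}{(1+b)(1+b+\Delta)},\qquad z=\frac{q^2-r^2}{1-q^2}. \tag{12}$$

Put $d=1-r/q$, $k=d/(1-q^2)$ and $j=q^2k=k-d$. Then
$$z=j(2-d),\qquad\Delta=\frac{j(1-d+s)}{1+j+s}\le k .$$
The function $\zeta'(q)/q$ is convex in $q^2$, and $k$ is the slope of its chord over $[q^2,1]$. Hence $s\le1-d+2j$ and $b\ge1+2k$. Now $L$ increases with $s$, and it decreases with $b$ when $b^2\ge1+\Delta$. Substituting the two bounds gives
$$\frac{2j}L\ge2(1+k)-d\,\frac{1+k}{1+2k}\Big(1-\frac{2k}{1+k-2d}\Big)\ge2j+2+d+d^2 .$$
The last step uses $2k/(1+k-2d)\ge2d/(1+d)\ge d$. Since $(2-d)(2+d+d^2)=4+d^2-d^3\ge4$, we obtain
$$L\le\frac{2j}{2j+2+d+d^2}\le\frac z{2+z}<\frac12\log(1+z).$$

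The ratio of the second expression to the last is continuous on $(0,1)$. As $q\to0$ it tends to $4/(4+d^2-d^3)<1$, where $d=1-\zeta''(0)\in(0,1)$. As $q\to1$ its limit is also below one, since $z\to b-1>0$. The ratio is therefore bounded away from one, and (12) is non-positive for all $q$ once $\kappa$ is small.

Thus $\mathbb E\mathcal N^2\le2\mathbb E\mathcal N+e^{o(P)}(\mathbb E\mathcal N)^2$, and $\mathbb P(\mathcal N>0)\ge e^{-o(P)}$. This proves Proposition 6. ∎

## 6. The glassy regime

In this section the assumptions of Theorem 1(c) are in force. In particular $P\le WN^{-\epsilon}$.

### 6.1. The top of the averaged landscape

Let
$$\mathcal M=\{u\in K:\ F_0(u)\ge\max_KF_0-W\log N\}.$$

**Lemma 7.** *There are deterministic sets $\mathcal T_0\subset\mathcal T\subset K$, with $|\mathcal T|\le N^{CP}$, and a number $\varrho\asymp1$, such that on the event (1):*

*(i) every $z\in\mathcal T$ has $\|z\|=\varrho+O(N^{-\epsilon})$, and every point of $\mathcal M$ is within $O(N^{-\epsilon})$ of $\mathcal T$;*

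*(ii) every $z\in\mathcal T_0$ is within $O(N^{-\epsilon})$ of a point of $K$ where $F_0\ge\max_KF_0-o(W)$.*

*If $3\delta<1+2\gamma$, one can take $\mathcal T_0=\mathcal T=\{\pm a\}^P$ for a suitable $a$.*

*Proof.* When $\mathcal T_0=\mathcal T=\{\pm a\}^P$, (ii) follows by applying (i) to a global maximiser and changing signs.

*Case $\delta<\gamma$.* Let $\pm a$ be the maximisers of $U(x)=f(x)-x^2/2\beta$. We have $U(a)-U(x)\ge(|x|-a)^2/C$. By (1) and $|\mathbb EY_i|\le C\lambda^2$,
$$F_0(u)=n\sum_\mu U(u_\mu)+O(nPN^{-\epsilon}).$$
Since $W/(nP)=\sqrt{P/N}$, (i) follows.

*Case $\delta=\gamma$.* Take $a$ and $U$ from (S), so that again $U(a)-U(x)\ge(|x|-a)^2/C$. Bound $1-e^{-\psi_u}$ by its tangent at $\psi=\alpha c(1-\cos a\omega)$, and use
$$\psi_u=p\sum_\mu(1-\cos\omega u_\mu)+O(p\min(1,\omega^2)).$$
This gives
$$\bar F(u)\le\bar F(a\mathbf 1)+n\sum_\mu\big(U(u_\mu)-U(a)\big)+O(Np).$$
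The equation $U'(a)=0$ implies $a\le\beta$ and $\alpha ca^2\le\beta^2$, as in (4). So $a\mathbf 1\in K$, and (i) follows.

*Case $\delta>\gamma$.* Put $Q_v(y)=\int e^{-v\omega^2/2}\chi(\omega\sqrt y)\,dw$. For $v,y\in[0,9\beta^2]$ we have $Q_v(y)\asymp y^2$, and $Q_v'''$ is bounded. Apply $0\le e^x-1-x\le x^2e^x/2$ with $x=p\sum_\mu\chi(\omega u_\mu)\geq0$, and recall that $\phi_u\le1$. With $v=v(u)$ we get
$$0\le\Phi(v)-p\sum_\mu Q_v(u_\mu^2)-\frac{\bar F(u)}N\le CS(u)^2 . \tag{13}$$
It follows that $\max_K\bar F=N(\Phi(v_*)+O(1/\lambda))$. It also follows that, for some fixed $\epsilon_0\in(0,\delta-\gamma)$, every $u\in\mathcal M$ satisfies
$$|v(u)-v_*|\le N^{-\epsilon_0},\qquad S(u)\le N^{-\epsilon_0}. \tag{14}$$

Suppose that $3\delta>1+2\gamma$. Let $\mathcal T$ be a maximal $N^{-5}$-separated subset of the points of $K$ satisfying (14). Let $\mathcal T_0$ consist of the points of $\mathcal T$ within $N^{-5}$ of a vector with $v=v_*$ and $|u|_\infty\le\lambda^{-1/2}\log N$. By (13), at such a vector $\bar F$ is within $CN\lambda^{-1}\log^2N=o(W)$ of its maximum. This proves (i) and (ii).

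Suppose instead that $3\delta<1+2\gamma$. Let $u\in\mathcal M$ and $\bar y=v(u)/\lambda=o(1)$. On $[0,9\beta^2]$,
$$Q_v(y)\ge Q_v(\bar y)+Q_v'(\bar y)(y-\bar y)+(y-\bar y)^2/C .$$
Near zero this holds because $Q_v''\ge1/C$. Away from zero it holds because the tangent is $o(1)$. Sum over $y=u_\mu^2$, so that the linear terms cancel, and compare (13) for $u$ and for $\sqrt{\bar y}\,\mathbf 1$. The result is
$$p\sum_\mu(u_\mu^2-\bar y)^2\le C\big(\lambda^{-2}+\sqrt{P/N}\log N\big).$$
Dividing by $\bar y\asymp1/\lambda$ gives
$$p\sum_\mu(|u_\mu|-\sqrt{\bar y})^2\le C\big(\lambda^{-1}+\lambda\sqrt{P/N}\log N\big)=O(N^{-\epsilon}).$$
With (14), this proves (i) for $a=\sqrt{v_*/\lambda}$. ∎

We can now also check the two sufficient conditions for (S) given in Sec. 2.1. The equation $a=\beta\,\mathbb E\tanh(a(1+Z))$ has a root in $(0,\beta)$. Any such root satisfies $1/\beta\le\int\omega\,|\sin a\omega|\,a^{-1}dw$, which forces $a\to0$ as $\beta\downarrow1$. So $aZ\to0$ in probability, both when $\beta\downarrow1$ and when $\alpha c\to0$.

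In either limit $\mathbb E\tanh(x+aZ)/x$ converges to $\tanh(x)/x$, in $C^1$ as a function of $x^2$ on bounded intervals. The limit has negative derivative. Hence $U'(x)/x$ has negative derivative on $(0,\beta]$ and vanishes at $a$. Since $U'<0$ beyond $\beta$, condition (S) holds.

### 6.2. The effective spin glass

**Lemma 8.** *There are $c_0\ge0$ and a mixture $\zeta$ as in Sec. 5 such that, for $z,z'\in\mathcal T$ and $q=z\cdot z'/(|z||z'|)$,*
$$\mathbb ER(z)R(z')=V\big[c_0+\zeta(q)+O(N^{-\epsilon})\big].$$
*If $\delta>\gamma$, infinitely many $\zeta_k$ are non-zero.*

*Proof.* Let $\delta\le\gamma$. Condition on $k_1=k$, and expand $Y_1(z)$ in monomials of the $k$ non-zero signs $\xi_1^\mu z_\mu/a$. Only even degrees occur. The support of $\xi_1$ is a uniform $k$-subset. So a monomial of degree $j$ contributes its squared coefficient times $q^j+O(j^2/P)$ to $\mathbb EY_1(z)Y_1(z')$.

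For $\delta<\gamma$, only $k=2$ contributes at order $\lambda^2$, and $\zeta(q)=f(2a)^2q^2/8$. For $\delta=\gamma$, we average over a Poisson variable $k$ of mean $\alpha c$, with error $O(N^{-\epsilon})$. The term $k=2$ gives $\zeta_2>0$, and $\zeta_j\le a^2\mathbb Ek^2\mathbf 1_{k\ge j}$ gives the decay. In both cases $c_0$ comes from the variance of the term of degree zero.

Let $\delta>\gamma$. Replace the $\xi_1^\mu$ one by one with Gaussians of variance $p$. Three moments agree, and the fourth derivatives of $f(x)f(x')$ grow at most linearly. So the covariance of $f(X_z)$ and $f(X_{z'})$ changes by at most $C(S(z)+S(z'))$. By (14), the lemma holds with $c_0=0$ and
$$\zeta(q)={\rm Cov}\big(f(\sqrt{v_*}G),f(\sqrt{v_*}G')\big),\qquad\mathbb EGG'=q .$$
The $\zeta_k$ are the squared Hermite coefficients of $f(\sqrt{v_*}\,\cdot)$. This function is even, strictly convex and not a polynomial, and all its derivatives are bounded. The required properties follow. ∎

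Fix a small $\vartheta>0$. For a function $X$ on $\mathcal T$, put
$$\Gamma(X)=\max_{z\in\mathcal T_0}\ \min_{z'\in\mathcal T:\ 2\vartheta\varrho\le\|z'-z\|\le6\vartheta\varrho}\big(X(z)-X(z')\big).$$
The inner sets are non-empty for large $N$, as one sees by reversing the signs of some coordinates of $z$.

**Lemma 9.** *There is $\eta>0$ such that $\Gamma(R)\ge\eta W$ w.h.p.*

*Proof.* Consider the Gaussian field
$$R_G(z)=\sqrt{V/P}\,H(\sqrt P\,z/|z|)+\sqrt{c_0V}\,G ,$$
with $G$ independent of $H$. Proposition 6 gives $\Gamma(R_G)\ge4\eta W$ w.h.p., for some $\eta>0$. For $3\delta<1+2\gamma$ this is the statement for the cube. For $3\delta>1+2\gamma$ we use the sphere. By rotation invariance we may take the centre $x$ in (7) to be uniformly distributed. Then w.h.p. $|x|_\infty\le C\sqrt{\log P}$, and so $\sqrt{v_*/\lambda}\,x$ is within $N^{-5}$ of $\mathcal T_0$.

To compare $R$ with $R_G$, put $\Lambda=P\log^2N/W$ and smooth $\Gamma$ into
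$$\Gamma_\Lambda(X)=\frac1\Lambda\log\sum_z\Big(\sum_{z'}e^{-\Lambda(X(z)-X(z'))}\Big)^{-1}.$$
Then $|\Gamma-\Gamma_\Lambda|\le\Lambda^{-1}\log|\mathcal T|=o(W)$. Let $\varphi$ be a fixed smooth step function of $\Gamma_\Lambda/W$, equal to 0 below $2\eta$ and to 1 above $3\eta$. For $j=2,3$, the absolute values of the $j$-th partial derivatives of $\varphi$ sum to at most $C\Lambda^{j-1}/W$.

Now differentiate $\mathbb E\varphi(\sqrt t\,\tilde R+\sqrt{1-t}\,R_G)$ in $t$, with the two fields independent. Use Gaussian integration by parts for $R_G$, and a Taylor expansion in each independent summand of $\tilde R$. The second-order terms cancel up to the difference of the covariances. By Lemma 8 and (2), that difference is $O(VN^{-\epsilon})$. Therefore
$$|\mathbb E\varphi(\tilde R)-\mathbb E\varphi(R_G)|\le\frac{C\Lambda}W\,VN^{-\epsilon}+\frac{C\Lambda^2}W\,N\,\mathbb E\max_{\mathcal T}|\tilde Y_1|^3 .$$
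We have $N\,\mathbb E\max_{\mathcal T}|\tilde Y_1|^3\le CV\log^6N$. For $\delta<\gamma$ this uses the fact that $Y_1=0$ unless $k_1\ge2$. The bound becomes $CN^{-\epsilon}\log^2N+C(P/W)\log^{10}N$, which tends to zero. Finally, (3) allows us to replace $\tilde R$ by $R$. ∎

### 6.3. Proof of Theorem 1(c) and Theorem 2

Let $z\in\mathcal T_0$ attain the maximum in $\Gamma(R)$, and let $u_0$ be the nearby point given by Lemma 7(ii). By Lemma 3,
$$F(u_0)\ge\max_KF_0+R(z)-o(W).$$
Let $u\in K$ lie in the shell $3\vartheta\varrho\le\|u-z\|\le5\vartheta\varrho$. If $u\notin\mathcal M$, then $F(u)\le\max_KF_0-W\log N+CW$. If $u\in\mathcal M$, then $u$ is within $O(N^{-\epsilon})$ of some $z'\in\mathcal T$, and Lemmas 3 and 9 give
$$F(u)\le\max_KF_0+R(z)-\eta W+o(W).$$
In both cases
$$F(u)\le F(u_0)-\eta W/2. \tag{15}$$

Apply Lemma 2(b) to the ball of radius $4\vartheta\varrho$ about $z$. With Lemma 1 this gives $\log t_{\rm rel}\ge W/C$. Together with part (b), Theorem 1(c) follows.

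For Theorem 2, let
$$A=\{\sigma:\ \|\beta m(\sigma)-z\|<4\vartheta\varrho\},$$
and let $\partial A$ be the set of configurations in $A$ with a neighbour outside $A$. A spin flip moves $\beta m$ by $o(1)$ in the norm $\|\cdot\|$. Under the joint law of Lemma 1, given any $\sigma$,
$$\mathbb P\big(\|u-\beta m(\sigma)\|>\vartheta\varrho/2\bigm|\sigma\big)\le2e^{-\min(N,nP)/C}\le e^{-WN^\epsilon}.$$
It follows that $\pi(\partial A)$ is at most $C$ times the $\nu$-mass of the shell.

The ball of radius $N^{-5}$ about $u_0$ has $\nu$-mass at least $e^{-CW}$, because $F(u_0)\ge\max_KF-CW$. By the same tail bound, $\pi(A)$ is at least $1/C$ times that mass. Now (15) gives $\pi(\partial A)/\pi(A)\le e^{-\eta W/3}$.

Start the dynamics from $\pi(\cdot\mid A)$. By stationarity of $\pi$, the expected number of exits from $A$ up to time $t$ is at most $Nt\,\pi(\partial A)/\pi(A)$. So from some $\sigma^0\in A$ the dynamics stays in $A$ until time $e^{\eta W/7}$, with probability at least $1-e^{-\eta W/7}$. For small $\vartheta$, every $\sigma\in A$ satisfies $|m(\sigma)-m(\sigma^0)|\le9\vartheta|m(\sigma^0)|$, and $m(\sigma^0)\neq0$. Renaming $\vartheta$ and $\eta$ completes the proof. ∎

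## 7. Conclusions

Below the critical temperature, the regions $\delta<\gamma$ and $\delta>\gamma$ of [1] split further on long time scales. The table lists the limit of $\log\log t_{\rm rel}/\log N$ in each open region.

| Region | Exponent | Origin of the barrier |
|---|---|---|
| $\delta<\min(\gamma,\delta_g)$ | $1-\gamma$ | one Curie–Weiss ferromagnet |
| $\gamma<\delta<\delta_g$ | $1+\gamma-2\delta$ | one pattern, weakened by interference |
| $\delta_g<\delta<\gamma$ | $(1+3\delta)/2-\gamma$ | Sherrington–Kirkpatrick glass of pattern signs |
| $\max(\gamma,\delta_g)<\delta<(1+2\gamma)/3$ | $(1+\delta)/2$ | mixed Ising glass of pattern signs |
| $\delta>(1+2\gamma)/3$ | $(1+\delta)/2$ | mixed spherical glass of overlaps |

For $\gamma<1/3$ the exponent is not monotone in the load. It equals $1-\gamma$ until cross-talk appears, falls to $(3+\gamma)/5$, and then rises towards one. For $\gamma>2/3$ it jumps from $1-\gamma$ to $2\gamma-1$ across the percolation line. In the third row the limiting flow equations decouple completely. The network can nevertheless hold some combinations of recalled patterns far longer than an isolated ferromagnet of the same size holds its sign.

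Three cases are not settled by Theorem 1: the dividing curve itself, the lower bound on the line $3\delta=1+2\gamma$, and the lower bound on $\delta=\gamma>1/3$ when (S) fails. The last two would require wells for spins whose modulus can also vary.

Our results concern fixed positive temperatures and the slowest initial conditions. They do not show that the traps of Theorem 2 are reached from a random start.
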